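\documentclass{article}

\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Extending Stochastic Patching Processes from a Single Array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Patch processes describe a multi-dimensional array by a random collection of overlapping blocks. The Stochastic Patching Process (SPP) and its continuous version extend to infinite space. Those results start from a law on every finite array, with a Poisson number of patches whose sides are independent and memoryless. We determine exactly when a law of \emph{i.i.d.} patches, given on \emph{one} array, has a self-consistent extension. The number and the positions of the patches may have any distribution. For contiguous patches, discrete or continuous and in any dimension, consistency inside the given array is necessary and sufficient. For outer products of arbitrary binary vectors, the position law must be a mixture of products of one-dimensional consistent laws. In that case consistency on a larger array of side $M$ gives extendability up to an error $O(M^{-2})$, and this order is optimal.
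\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================

Random collections of blocks serve as priors in relational modeling and regression~\cite{roy,nakano,survey}. Such a prior is specified on a finite array, but the array grows as data arrive. One therefore asks that it be the restriction of a homogeneous process on an infinite array. Fan et al.~\cite{spp} prove this for the Stochastic Patching Process (SPP). Fan, Li and Sisson~\cite{rbp} prove it for the continuous counterpart, the Rectangular Bounding Process (RBP).

Both theorems concern a two-parameter family that is written down on all arrays at once. They do not say whether a different law, designed on or fitted to one array, can be extended. There is an obvious necessary condition, which we call \emph{local consistency}: sub-arrays of the same shape must have the same law. For general random arrays in two or more dimensions this condition is not sufficient, and the extension problem contains undecidable questions~\cite{pivato,cghu,gkls}.

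We solve the problem for all laws that consist of a random number of \emph{i.i.d.} patches. For contiguous patches, local consistency on a single array implies extendability (Theorem~\ref{thm:main}). The number of patches need not be Poisson or even have a finite mean, and the side-lengths may be dependent. The proof has three steps: (1) every locally consistent position law is a unique mixture of elementary laws; (2) each elementary law is realized by an infinite process that shows exactly one patch in the array; (3) any number of these processes can be superposed. We also identify the extensions whose patches remain \emph{i.i.d.} on every array (Theorem~\ref{thm:family}). The theorems of~\cite{spp,rbp} are special cases.

We then apply the method to plaid patches, which are outer products of arbitrary binary vectors. Local consistency is no longer enough, and we give the exact criterion (Theorem~\ref{thm:plaid}). Consistency on a surrounding array of side $M$ puts a law within $O(M^{-2})$ of an extendable one, whereas the general tiling argument~\cite{wn} gives $O(M^{-1})$. The order $M^{-2}$ is attained exactly when the given array has two sides of length at least four (Theorem~\ref{thm:rate}).

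%==========================================================
\section{Preliminaries}
%==========================================================

\subsection{Stochastic Partition Processes}

The Mondrian process~\cite{roy} and the rectangular tiling process~\cite{nakano} divide the space into disjoint blocks. SPP and RBP instead place independent boxes, with geometric and exponential side-lengths respectively. Latent feature models~\cite{lfrm} use noncontiguous, or plaid, blocks. See~\cite{survey} for a review.

In the language of stochastic geometry, SPP and RBP are the stationary Poisson particle processes that underlie Boolean models~\cite{sw}. That theory supplies many self-consistent families by starting in infinite space and restricting to a window. Our question goes from the window to the infinite space.

\subsection{Kolmogorov Extension Theorem}

We treat the discrete case $G=\mathbb{Z}$ and the continuous case $G=\mathbb{R}$ together, and set $\iota=1$ and $\iota=0$ respectively. A \emph{box}, or \emph{array}, is a set $G^D\cap\prod_{d=1}^D(a_d,b_d]$ with $a_d<b_d$ in $G$. Its side-lengths are $b_d-a_d$. Arrays with the same side-lengths are identified by translation.

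A \emph{contiguous patch} in an array $Y$ is a box contained in $Y$. For $G=\mathbb{Z}$, a \emph{plaid patch} is an outer product $\Box=\bigotimes_d u^{(d)}$ of nonzero binary vectors, viewed as a subset of $Y$. With the kind of patch fixed, $\Omega_Y$ is the standard Borel space of finite multisets of patches in $Y$.

For $X\subseteq Y$, the projection $\pi_{Y,X}$ intersects each patch with $X$ and discards empty intersections. It acts on laws on $\Omega_Y$. It also acts on measures $\mu$ on single patches, where it discards the mass of the patches that miss $X$. We write $\|\mu\|$ for the total mass, or for the $\ell^1$ norm of a signed measure on a finite set.

A family $(P^Y)_Y$ is \emph{self-consistent} if $P^Y$ depends only on the side-lengths of $Y$, as it does for SPP, and $\pi_{Y,X}P^Y=P^X$ for all $X\subseteq Y$. The inverse limit theorem for standard Borel spaces, applied along the cubes $(-n,n]^D$, gives the following.

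\begin{theorem}[Kolmogorov; see Chapter V of~\cite{parth}]\label{thm:kol}
A self-consistent family is the family of marginals of a unique probability measure on the projective limit of the spaces $\Omega_Y$.
\end{theorem}

This measure is a translation-invariant process on $G^D$, and for $G=\mathbb{Z}$ it restricts to $\mathbb{N}^D$. A law $P$ on one $\Omega_X$ is \emph{extendable} if $P=P^X$ for some self-consistent family. No independence is required of the other members of the family. The law $P$ is \emph{locally consistent} if $\pi_{X,B}P=\pi_{X,B'}P$ whenever the boxes $B,B'\subseteq X$ are translates. Every extendable law is locally consistent.

Throughout, $X=G^D\cap\prod_d(0,N_d]$, with $N_d\ge2$ in the discrete case. In that case local consistency amounts to $D$ equalities: in each dimension, deleting the first slice of $X$ and deleting the last slice give the same law. Indeed, these equalities allow any sub-box to be moved by unit steps.

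\subsection{Locally Invariant Arrays}\label{sub:local}

For random arrays over a finite alphabet, local consistency implies extendability when $D=1$, by a decomposition into cycles of the de Bruijn graph~\cite{cghu,gkls}. When $D=2$ it fails already on the $2\times2$ square~\cite[Section 6]{gkls}. Wang and Navascu\'es~\cite{wn} solve several small cases in $D=2$, including reflection-symmetric laws on windows of height two.

We combine the one-dimensional cycle decomposition with tensor products of cones. These are easy to describe when one cone has linearly independent generators~\cite{np}. The converse below is used only in Corollary~\ref{cor:free}.

\begin{theorem}[Theorem A in~\cite{alpp}]\label{thm:cones}
For $i=1,2$, let $C_i$ be a closed convex cone that contains no line and spans a finite-dimensional space $V_i$. Suppose neither cone is generated by a linearly independent set. Then some $z\in V_1\otimes V_2$ satisfies $(f_1\otimes f_2)(z)\ge0$ for all linear functionals $f_i$ nonnegative on $C_i$, but is not a finite sum of tensors $x_1\otimes x_2$ with $x_i\in C_i$.
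\end{theorem}

%==========================================================
\section{Patching Laws}\label{sec:pl}
%==========================================================

Let $\kappa$ be any law on $\{0,1,2,\ldots\}$ with $\kappa(0)<1$, and let $p$ be any law on the patches in $X$. The \emph{patching law} $\PL(X,\kappa,p)$ is generated in two steps:
\begin{enumerate}
\item Draw the number of patches $K$ from $\kappa$;
\item Given $K$, draw $\Box_1,\ldots,\Box_K$ independently from $p$.
\end{enumerate}
SPP and RBP have this form.\footnote{They also give the patches \emph{i.i.d.} uniform time points, whose spacings are the costs. Independent marking commutes with projection, so time points can be added to every law and extension below. We omit them.} The law determines both $\kappa$ and $p$.

Let $g$ be the generating function of $\kappa$, let $B\subseteq X$ be a box, and put $r=\|\pi_{X,B}p\|$. Each patch meets $B$ independently with probability $r$. Hence, for $r>0$,
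\begin{equation}\label{eq:thin}
\pi_{X,B}\PL(X,\kappa,p)=\PL(B,\kappa_r,r^{-1}\pi_{X,B}p),
\end{equation}
where $\kappa_r$ has generating function $s\mapsto g(1-r+rs)$. For $r=0$ the projection is empty.

Call a finite measure $\mu$ on patches \emph{balanced} if $\pi_{X,B}\mu=\pi_{X,B'}\mu$ for all translates $B,B'\subseteq X$. Local consistency is a linear condition on $p$ alone (see Appendix for the proof).

\begin{proposition}\label{prop:bal}
$\PL(X,\kappa,p)$ is locally consistent if and only if $p$ is balanced. A finite measure $\mu$ on contiguous patches is balanced if and only if $\mu(\Box\supseteq B)$ depends only on the side-lengths of the box $B\subseteq X$.
\end{proposition}

In the discrete case balance can be read on a graph. Let $\W_N$ be the set of nonzero binary words of length $N$. Regard each $u\in\W_N$ as an edge from its first $N-1$ letters to its last $N-1$ letters. This is the de Bruijn graph with the zero loop removed. With the convention that $\delta_w=0$ for a zero word $w$, define a linear map by
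\[
\partial\delta_u=\delta_{u_1\cdots u_{N-1}}-\delta_{u_2\cdots u_N}.
\]
A measure $\mu$ on plaid patches is a nonnegative tensor indexed by $\prod_d\W_{N_d}$. It is balanced if and only if $\partial_d\mu=0$ for every $d$, where $\partial_d$ applies $\partial$ to the $d$th factor.

For $D=1$ this says that flow is conserved at every nonzero vertex, and hence also at the zero vertex. Call the uniform law on the edges of a simple directed cycle a \emph{cycle law}. By subtracting cycles one at a time, the balanced measures on $\W_N$ are seen to be exactly the nonnegative combinations of cycle laws.

%==========================================================
\section{Self-Consistency}\label{sec:sc}
%==========================================================

In this section all patches are contiguous, both on $X$ and in the extensions.

\subsection{Position of Patches}

For positive $N,\ell\in G$, let $q^N_\ell$ be the law of $(s,s+\ell]\cap(0,N]$, where $s$ is uniform on $G\cap(-\ell,N)$. Let $q^N_\infty$ be the point mass at $(0,N]$. For an interval $B\subseteq(0,N]$ of length $h$,
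\begin{equation}\label{eq:contain}
q^N_\ell(\Box\supseteq B)=\frac{(\ell-h+\iota)_+}{\ell+N-\iota},
\end{equation}
where the ratio is read as $1$ when $\ell=\infty$. For a vector $\ell$ of lengths put $q^X_\ell=\bigotimes_dq^{N_d}_{\ell_d}$, and let
\[
\mathcal{L}_X=\prod_{d=1}^D\Big(\big(G\cap(0,N_d-\iota]\big)\cup\{\infty\}\Big).
\]

\begin{proposition}\label{prop:pos}
A law $p$ on contiguous patches in $X$ is balanced if and only if $p=\int q^X_\ell\,\rho(d\ell)$ for a probability measure $\rho$ on $\mathcal{L}_X$. The measure $\rho$ is unique.
\end{proposition}

The reason is that contiguous words of length $N$ carry only $N$ cycles, whose laws are linearly independent. The dimensions can therefore be resolved one at a time (see Appendix for the complete proof). In the discrete case the balanced laws form a simplex with $\prod_dN_d$ vertices, in which SPP traces a curve.

For $D=1$, mixtures of this form appear in the study of line segments seen through a window~\cite{wijers}. Through Eq.~(\ref{eq:contain}), the proposition is also a relative of Williamson's representation of multiply monotone functions~\cite{williamson} and of its multivariate forms~\cite{ressel}.

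\subsection{Number of Patches}

The next construction removes every restriction on $\kappa$.

\begin{proposition}\label{prop:one}
For each $\ell\in\mathcal{L}_X$ there is a translation-invariant, locally finite random family of boxes in $G^D$, possibly unbounded, of which almost surely exactly one meets $X$. Its intersection with $X$ has law $q^X_\ell$.
\end{proposition}

\begin{proof}
First let $D=1$. If $\ell=\infty$, take the single interval $G$. Otherwise put $T=\ell+N-\iota$, draw $s$ uniformly from $G\cap(-\ell,N)$, and take the intervals
\[
(s+jT,\;s+jT+\ell],\qquad j\in\mathbb{Z}.
\]
Since $s$ is uniform modulo $T$, the law of this family is translation invariant. An interval $(t,t+\ell]$ meets $(0,N]$ if and only if $-\ell<t<N$, and this holds only for $j=0$.

For general $D$, construct such a family independently in each dimension, and take all products of one interval from each family.
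\end{proof}

\subsection{Extension from a Single Array}

We can now prove the main result for contiguous patches.

\begin{theorem}\label{thm:main}
Let $G=\mathbb{Z}$ or $\mathbb{R}$, let $D\ge1$, and let $P=\PL(X,\kappa,p)$ have contiguous patches. The following are equivalent:
\begin{enumerate}
\item[(a)] $P$ is extendable;
\item[(b)] $P$ is locally consistent;
\item[(c)] $p(\Box\supseteq B)$ depends only on the side-lengths of $B\subseteq X$;
\item[(d)] $p=\int q^X_\ell\,\rho(d\ell)$ for a (unique) probability measure $\rho$ on $\mathcal{L}_X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Propositions~\ref{prop:bal} and~\ref{prop:pos} show that (b), (c) and (d) are equivalent.

Assume (d). Draw $K\sim\kappa$. Independently for $k=1,\ldots,K$, draw a length vector from $\rho$ and then the corresponding family of Proposition~\ref{prop:one}. The superposition of the $K$ families is locally finite and translation invariant, so its restrictions to finite arrays are self-consistent. Each family contributes exactly one patch to $X$, and these patches are independent with law $p$.
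\end{proof}

Independence cannot be weakened to conditional independence. Take a locally consistent, non-extendable random array $(Z_x)$ on the $2\times2$ square, with values in a finite set of positive integers~\cite[Section 6]{gkls}. Given $Z$, place independent $\mathrm{Poisson}(tZ_x)$ numbers of one-cell patches at the four sites $x$. This is a locally consistent mixture of patching laws.

Suppose it were extendable for arbitrarily large $t$. In an extension, count the patches covering each site, divide by $t$, and round to the nearest possible value of $Z_x$. This gives stationary arrays over a fixed finite alphabet whose marginals on the square converge to the law of $Z$. A subsequential weak limit would extend that law, a contradiction.

\subsection{Extensions with Independent Patches}

On larger arrays, the extension just constructed generally has dependent patches. We next describe the extensions that keep them \emph{i.i.d.} For a finite measure $\eta$ on $(G_{>0}\cup\{\infty\})^D$ and an array $Y$ with side-lengths $M_d$, define
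\[
\mu^Y_\eta=\int\Big(\prod_d\frac{\ell_d+M_d-\iota}{\ell_d}\Big)q^Y_\ell\,\eta(d\ell).
\]
By Eq.~(\ref{eq:contain}), a box $B\subseteq Y$ with side-lengths $h_d$ satisfies
\begin{equation}\label{eq:eta}
\mu^Y_\eta(\Box\supseteq B)=\int\prod_d\Big(1-\frac{h_d-\iota}{\ell_d}\Big)_+\eta(d\ell).
\end{equation}
Call $\eta$ \emph{admissible} if $0<\|\mu_\eta^Y\|<\infty$ for every $Y$.

\begin{theorem}\label{thm:family}
(a) A family of patching laws with contiguous patches is self-consistent if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $P^Y=\PL(Y,\kappa,\delta_Y)$ for all $Y$, with $\kappa$ fixed;
\item[(ii)] there are an admissible $\eta$ and a random variable $\Lambda\in[0,\infty)$, not almost surely zero, such that each $P^Y$ is the law of a process that, given $\Lambda$, is Poisson with intensity $\Lambda\mu^Y_\eta$.
\end{enumerate}
(b) A locally consistent $\PL(X,\kappa,p)$ belongs to such a family if and only if $p=\delta_X$ or $\kappa$ is a mixture of Poisson laws.
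\end{theorem}

The proof is in the Appendix. The part about the number of patches is the classical thinning argument for mixed Poisson processes~\cite{kallenberg}, and the processes in (ii) are mixtures of classical Poisson particle processes.

To recover SPP, note that it is Poisson with intensity $\tau$ times a product of one-dimensional measures. Each gives weight $1$ to a start at the first entry and $1-\theta$ to any other start, and then continues with probability $\theta$ per entry. The weight of the intervals containing $\{i,\ldots,i+h-1\}$ is
\[
\theta^{i+h-2}+\sum_{s=2}^{i}(1-\theta)\theta^{i+h-1-s}=\theta^{h-1}.
\]
This agrees with Eq.~(\ref{eq:eta}) for $\eta(\ell)=\tau\prod_d\ell_d(1-\theta)^2\theta^{\ell_d-1}$ if $\theta<1$, and for $\eta=\tau\delta_{(\infty,\ldots,\infty)}$ if $\theta=1$. For RBP the corresponding weight is $e^{-\lambda h}$, and $\eta$ has density $\tau\prod_d\lambda^2\ell_de^{-\lambda\ell_d}$. These weights determine the intensities (Lemma~\ref{lem:unique} in the Appendix). So Theorems~\ref{thm:family} and~\ref{thm:kol} give the unique extensions of~\cite{spp,rbp}.

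That uniqueness belongs to a whole family. A single array can have several extensions: for SPP with $\theta<1$, the extension in Theorem~\ref{thm:main} is empty with positive probability, while the Poisson extension is not.

%==========================================================
\section{Application to Plaid Patches}
%==========================================================

In this section $G=\mathbb{Z}$, and patches are plaid, both on $X$ and in the extensions. Complete proofs are in the Appendix.

\subsection{Extension of Plaid Models}

Call a measure on plaid patches \emph{separable} if it is a finite sum of products $q_1\otimes\cdots\otimes q_D$ of balanced one-dimensional measures. Equivalently, it is a nonnegative combination of products of cycle laws. The separable measures thus form a closed polyhedral cone, and membership is a finite linear program.

\begin{theorem}\label{thm:plaid}
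For every $\kappa$, the law $\PL(X,\kappa,p)$ is extendable if and only if $p$ is separable.
\end{theorem}

The condition is necessary even though the extension may have dependent patches and $\kappa$ may have infinite mean.

The theorem also identifies the property of contiguous patches behind Theorem~\ref{thm:main}. Call a class $\U\subseteq\W_N$ \emph{free} if the cycle laws supported in $\U$ are linearly independent. The contiguous words form a free class.

\begin{corollary}\label{cor:free}
Let each class $\U_d\subseteq\W_{N_d}$ contain a cycle. Every locally consistent patching law with $p$ supported on $\prod_d\U_d$ is extendable if and only if at most one of the classes is not free.
\end{corollary}

\subsection{Consistency on a Larger Array}

When one array is not enough, one can test consistency on a larger one. Write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{theorem}\label{thm:rate}
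Let $Y\supseteq X$ have side-lengths $M_d$, and put $\varepsilon_d=2^{N_d}/(M_d-N_d+1)$.
\begin{enumerate}
\item[(a)] For every locally consistent patching law $P$ on $Y$ there is an extendable law $Q$ on $X$ with
\[
\TV(\pi_{Y,X}P,Q)\le\E(K_X)\sum_{d<d'}\varepsilon_d\varepsilon_{d'},
\]
where $K_X$ is the number of patches meeting $X$.
\item[(b)] If $N_1,N_2\ge4$, there is a locally consistent patching law $P$ on $Y$, with exactly one patch, such that every extendable law $Q$ on $X$ satisfies
\[
\TV(\pi_{Y,X}P,Q)\ge\frac{1}{21M_1M_2}.
\]
\item[(c)] If at most one $N_d$ exceeds $3$ and all $M_d\ge4$, then $\pi_{Y,X}P$ is extendable for every locally consistent patching law $P$ on $Y$.
\end{enumerate}
\end{theorem}

Fix $X$ with two sides of length at least four, and a bound of at least one on $\E(K_X)$. On cubes of side $M$ the worst error is then of exact order $M^{-2}$. In particular, no finite array certifies extendability of all such laws. The constant in (a) is exponential in the sides of $X$, and we do not claim that it is optimal.

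For (a), we split each position vector into cycles and a short path. A path in one dimension alone does not destroy separability, so the first-order error vanishes. For (b), we place the parity constraints of the Popescu--Rohrlich box~\cite{pr} at the four corners of a patch. The position vectors in this example have at most two segments of ones.

%==========================================================
\section{Conclusion}
%==========================================================

Whether a law of \emph{i.i.d.} patches extends to infinite space is decided by its position law on one array. For contiguous patches the condition is balance, and for plaid patches it is separability. The number of patches matters only if the extension must keep the patches \emph{i.i.d.} For plaid patches, the error left by a consistency test on a larger array has optimal order $M^{-2}$.

\section*{Proof for Proposition~\ref{prop:bal}}

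\begin{lemma}\label{lem:unique}
Two measures on the contiguous patches in an array are equal if they give the same finite mass to $\{\Box\supseteq B\}$ for every sub-box $B$.
\end{lemma}

\begin{proof}
A box contains $B$ and $B'$ if and only if it contains the smallest box containing both. So these sets are closed under intersection. The countably many sets for which $B$ has rational endpoints cover the space of patches. They also generate its $\sigma$-algebra, since the endpoints of a patch are infima and suprema of endpoints of the rational boxes it contains. The uniqueness theorem for $\sigma$-finite measures applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bal}]
If $p$ is balanced, Eq.~(\ref{eq:thin}) gives local consistency. Conversely, let $A$ be a measurable set of patches in $B$. The probability that no projected patch lies in $A$ is $g(1-\pi_{X,B}p(A))$. Since $\kappa(0)<1$, the function $g$ is strictly increasing on $[0,1]$. Local consistency therefore gives $\pi_{X,B}p(A)=\pi_{X,B'}p(A)$ for every translate $B'\subseteq X$.

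For the second statement, $\mu(\Box\supseteq B)$ is the mass of $\pi_{X,B}\mu$ at the full patch $B$. So balance implies that it depends only on the side-lengths. For the converse, apply Lemma~\ref{lem:unique} to $\pi_{X,B}\mu$ and $\pi_{X,B'}\mu$.
\end{proof}

\section*{Proof for Proposition~\ref{prop:pos}}

The next lemma is the standard argument for cones with linearly independent generators~\cite{np}.

\begin{lemma}\label{lem:free}
If $\U_1,\ldots,\U_{D-1}$ are free, every balanced measure $\mu$ on $\prod_{d=1}^D\U_d$ is a nonnegative combination of products of cycle laws supported in the $\U_d$.
\end{lemma}

\begin{proof}
The case $D=1$ is the cycle decomposition of Section~\ref{sec:pl}. Let $D>1$. With $u^{(2)},\ldots,u^{(D)}$ fixed, $\mu$ is a balanced measure on $\U_1$. Hence $\mu=\sum_cq_c\otimes\mu_c$, where $q_c$ runs over the cycle laws in $\U_1$ and $\mu_c\ge0$. For $d\ge2$,
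\[
0=\partial_d\mu=\sum_cq_c\otimes\partial_d\mu_c.
\]
The $q_c$ are linearly independent, so each $\mu_c$ is balanced. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Every mixture of the $q^X_\ell$ is balanced, by Eq.~(\ref{eq:contain}) and Proposition~\ref{prop:bal}. Let $p$ be balanced.

[Discrete case] We find the simple cycles made of contiguous words of length $N\ge2$. The loop $1^N$ has law $q^N_\infty$. Any other cycle spells a nonconstant periodic sequence.

In this sequence every maximal run of zeros has length at least $N-1$, since otherwise some word of length $N$ is not contiguous. It has length at most $N-1$, since the zero word is not an edge. Each run thus visits the zero vertex, so a period contains just one run of zeros and one run of ones. The run of ones has length $\ell\le N-1$, since the cycle does not use the loop. The cycle law is then $q^N_\ell$.

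The largest number of ones in a word charged by $q^N_\ell$ is $\ell$ for $\ell<N$, and is $N$ for $\ell=\infty$. Hence these $N$ laws are linearly independent, and the contiguous words form a free class. Lemma~\ref{lem:free} gives the mixture. It is unique because tensor products of linearly independent families are linearly independent.

[Continuous case] Write $C(h)=p(\Box\supseteq B)$ for $B$ with side-lengths $h$. For $n=2,4,8,\ldots$, divide each side of $X$ into $n$ equal parts. Replace a patch by the set of grid cells it contains, and discard it if there are none. This gives a measure of mass at most one on discrete contiguous patches. It is balanced by Proposition~\ref{prop:bal}.

Apply the discrete case, and multiply the $d$th length by $N_d/n$. We obtain a measure $\rho_n$ of mass at most one on the compact space $\prod_d([0,N_d]\cup\{\infty\})$ such that
\[
C(h)=\int\prod_d\frac{(\ell_d-h_d+N_d/n)_+}{\ell_d+N_d-N_d/n}\,\rho_n(d\ell)
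\]
whenever each $h_d\in(0,N_d]$ is a multiple of $N_d/n$. The integrands converge uniformly as $n\to\infty$. So a subsequential weak limit $\rho$ satisfies
\begin{equation}\label{eq:cont}
C(h)=\int\prod_d\frac{(\ell_d-h_d)_+}{\ell_d+N_d}\,\rho(d\ell)
\end{equation}
whenever each $h_d/N_d\in(0,1]$ is dyadic. The left side is nonincreasing in each coordinate and the right side is continuous. Hence Eq.~(\ref{eq:cont}) holds for all $h\in\prod_d(0,N_d]$.

The integrand vanishes if some $\ell_d=0$, so we may restrict $\rho$ to $\mathcal{L}_X$. Lemma~\ref{lem:unique} now gives $p=\int q^X_\ell\,\rho(d\ell)$, and comparing masses gives $\|\rho\|=1$.

For uniqueness, consider the functions $\ell\mapsto(\ell-h)_+/(\ell+N)$ on $(0,N]\cup\{\infty\}$, for $0<h\le N$. The choice $h=N$ gives the indicator of the isolated point $\infty$. On $(0,N]$ the numerators span all continuous piecewise linear functions that vanish near zero. The functions therefore span a dense subspace of $C_0((0,N]\cup\{\infty\})$, and their products span a dense subspace of $C_0(\mathcal{L}_X)$. Thus Eq.~(\ref{eq:cont}) determines $\rho$.
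\end{proof}

\section*{Proof for Theorem~\ref{thm:family}}

\begin{proof}
(a) Families of type (i) are clearly self-consistent. By Eq.~(\ref{eq:eta}) and Lemma~\ref{lem:unique}, $\pi_{Y,B}\mu^Y_\eta=\mu^B_\eta$ for all $B\subseteq Y$. So families of type (ii) are self-consistent by the Poisson mapping theorem.

Conversely, let the laws $P^Y=\PL(Y,\kappa_Y,p_Y)$ be self-consistent. If $p_Y=\delta_Y$ for all $Y$, we are in case (i). Otherwise fix an array $B_0$ with $p_{B_0}\ne\delta_{B_0}$. Take increasing cubes $Y_n\supseteq B_0$ whose sides tend to infinity, and put
\[
r_n=\|\pi_{Y_n,B_0}p_{Y_n}\|>0,\qquad\mu_n=p_{Y_n}/r_n.
\]

[Positions] Each $\mu_n$ is balanced by Proposition~\ref{prop:bal}. For $n'>n$, Eq.~(\ref{eq:thin}) shows that $\pi_{Y_{n'},Y_n}\mu_{n'}$ is proportional to $\mu_n$. Both project to $p_{B_0}$, so they are equal. Hence $C(h)=\mu_n(\Box\supseteq B)$ depends only on the side-lengths $h$ of $B$, and not on $n$. It is nonincreasing and at most one for small $h$, so $C\le1$.

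By Proposition~\ref{prop:pos}, after reweighting the mixing measure, $\mu_n=\mu^{Y_n}_{\eta_n}$ for some $\eta_n$. By Eq.~(\ref{eq:eta}), $\|\eta_n\|=\sup_hC(h)\le1$. Take a subsequential weak limit $\eta$ on $\{1,2,\ldots,\infty\}^D$ in the discrete case, or on $[0,\infty]^D$ in the continuous case.

The integrand in Eq.~(\ref{eq:eta}) is continuous on this compact space, so its $\eta$-integral is $C(h)$. It vanishes if some $\ell_d=0$, so we may discard that part of $\eta$. Lemma~\ref{lem:unique} gives $\mu_n=\mu^{Y_n}_\eta$ for all $n$. Thus $\eta$ is admissible, and for $Y\subseteq Y_n$,
\[
\pi_{Y_n,Y}p_{Y_n}=r_n\mu^Y_\eta,\qquad p_Y=\mu^Y_\eta/\|\mu^Y_\eta\|.
\]

[Numbers] For some $d$, a patch drawn from $p_{B_0}$ fails to span $B_0$ in dimension $d$ with probability $a>0$. For any $j$ and all large $n$, the cube $Y_n$ contains $j$ consecutive disjoint translates of $B_0$ along dimension $d$. A box can meet at most two of them without spanning them in that dimension. Hence $jr_na\le2$, and so $r_n\to0$.

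Write $K_Y$ for a variable with law $\kappa_Y$. Along a subsequence, $r_nK_{Y_n}$ converges in law to some $\Lambda\in[0,\infty]$. Since $\sup_{k\ge0}|(1-x)^k-e^{-xk}|\to0$ as $x\downarrow0$, Eq.~(\ref{eq:thin}) gives, for every $Y$ and $0<t\le1$,
\[
\E(1-t)^{K_Y}=\E\big(1-tr_n\|\mu^Y_\eta\|\big)^{K_{Y_n}}\longrightarrow\E\exp\big(-t\Lambda\|\mu^Y_\eta\|\big).
\]
Letting $t\downarrow0$ shows that $\Lambda<\infty$ almost surely. Thus $K_Y$ is mixed Poisson with parameter $\Lambda\|\mu^Y_\eta\|$, which proves (ii).

(b) Necessity follows from (a), and the case $p=\delta_X$ is of type (i). Suppose $\kappa$ is mixed Poisson with parameter $\Lambda$. Take $\rho$ from Theorem~\ref{thm:main}, and put
\[
\eta(d\ell)=\prod_d\frac{\ell_d}{\ell_d+N_d-\iota}\,\rho(d\ell).
\]
Then $\mu^X_\eta=p$ and $0<\|\mu^Y_\eta\|\le\prod_d\max(1,M_d/N_d)$. The corresponding family of type (ii) contains $\PL(X,\kappa,p)$.
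\end{proof}

\section*{Proof for Theorem~\ref{thm:plaid}}

Let $Y\supseteq X$ and $\varepsilon_d$ be as in Theorem~\ref{thm:rate}. A \emph{window} is a translate of $X$ inside $Y$.

\begin{lemma}\label{lem:erase}
Let $\mu$ be a finite measure on plaid patches in $Y$ whose projection to every window is the same measure $\nu$. Then $\nu=\sigma+\zeta$, where $\sigma$ is separable, $\zeta\ge0$, and $\|\zeta\|\le\|\nu\|\sum_d\varepsilon_d$. If $\mu$ is balanced, the decomposition can be chosen with $\|\zeta\|\le\|\nu\|\sum_{d<d'}\varepsilon_d\varepsilon_{d'}$.
\end{lemma}

\begin{proof}
Work first in one dimension, and put $m=M-N+1$ and $\varepsilon=2^N/m$. For $u\in\W_M$, let $u[1],\ldots,u[m]$ be its consecutive subwords of length $N$. Define
\[
A\delta_u=\frac1m\sum_{i=1}^m\delta_{u[i]},
\]
where zero words contribute nothing. The nonzero subwords form a walk in the de Bruijn graph, because the omitted words are loops. Remove simple cycles from this walk until a path with no repeated vertex remains. Let $m\Phi\delta_u$ count the edges of the removed cycles, and let $m\Psi\delta_u$ count the edges of the path.

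Extending linearly gives nonnegative maps with $A=\Phi+\Psi$, and every $\Phi\delta_u$ is balanced. The path has fewer than $2^{N-1}$ edges. It is empty if $u[1]$ and $u[m]$ are both zero, because the walk is then closed. Therefore
\begin{equation}\label{eq:psi}
\|\Psi\delta_u\|\le\varepsilon\cdot\tfrac12\big(\|\delta_{u[1]}\|+\|\delta_{u[m]}\|\big).
\end{equation}
If $q$ is balanced on $\W_M$, then $Aq$ is its projection to length $N$, which is balanced. So $\Psi q=Aq-\Phi q$ is balanced too.

Now construct these maps in each dimension. For $J\subseteq\{1,\ldots,D\}$, let $T_J$ apply $\Psi_d$ to the factors $d\in J$ and $\Phi_d$ to the others. Averaging over all windows gives
\[
\nu=(A_1\otimes\cdots\otimes A_D)\mu=\sum_JT_J\mu.
\]
For a set $I$ of dimensions, $\sum_{J\supseteq I}T_J$ applies $\Psi_d$ for $d\in I$ and $A_d$ otherwise. By Eq.~(\ref{eq:psi}), the mass of its value at $\mu$ is at most $\prod_{d\in I}\varepsilon_d$ times an average of the masses of projections of $\mu$ to windows. That is,
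\begin{equation}\label{eq:mass}
\sum_{J\supseteq I}\|T_J\mu\|\le\|\nu\|\prod_{d\in I}\varepsilon_d.
\end{equation}
The measure $T_\emptyset\mu$ is separable. Taking it as $\sigma$ and summing Eq.~(\ref{eq:mass}) over $|I|=1$ proves the first claim.

If $\mu$ is balanced, then
\[
T_{\{1\}}\mu=\sum_{u^{(2)},\ldots,u^{(D)}}\Psi_1\big(\mu(\,\cdot\,,u^{(2)},\ldots,u^{(D)})\big)\otimes\Phi_2\delta_{u^{(2)}}\otimes\cdots\otimes\Phi_D\delta_{u^{(D)}}
\]
is separable, because each slice of $\mu$ is balanced. The same holds for every $T_{\{d\}}\mu$. Take $\sigma=\sum_{|J|\le1}T_J\mu$ and sum Eq.~(\ref{eq:mass}) over $|I|=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plaid}]
\leavevmode

[Sufficiency] A cycle spells a periodic sequence on $\mathbb{Z}$. After a uniform random shift the sequence is stationary, and its restriction to $\{1,\ldots,N\}$ has the cycle law. In particular, that restriction is never zero.

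Write $p$ as a mixture of products of cycle laws. Draw a component, and form the outer product of the corresponding independently shifted sequences. This is a stationary infinite patch whose intersection with $X$ has law $p$. Taking $K\sim\kappa$ independent copies gives an extension.

[Necessity] Suppose that $\PL(X,\kappa,p)$ is extendable and $p$ is not separable. By Proposition~\ref{prop:bal}, $p$ is balanced. Choose $Y$ so that $\sum_d\varepsilon_d$ is smaller than the $\ell^1$ distance from $p$ to the separable cone. By Lemma~\ref{lem:erase},
\begin{equation}\label{eq:none}
\text{no measure on patches in $Y$ projects to $p$ in every window.}
\end{equation}
We will show that $\kappa$ has finite mean, and then contradict (\ref{eq:none}) by taking expectations.

For a finite measure $\mu$ on patches in $Y$, write $\mu_z$ for its projection to the window $z$, and put
\[
F(\mu)=\sum_z\big\|\mu_z-\|\mu_z\|\,p\big\|.
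\]
Suppose $F(\mu)=0$. The projections of $p$ obtained by deleting the first and the last slice in a dimension have equal mass. This mass is positive, since $N_d\ge2$ and so every patch survives one of the two deletions. Comparing two adjacent windows on their overlap shows that $\|\mu_z\|$ is constant in $z$. By (\ref{eq:none}), the constant is zero.

Every patch meets some window, so $\{\mu\ge0:\sum_z\|\mu_z\|=1\}$ is compact. The continuous function $F$ is positive on this set. By homogeneity there is $c<\infty$ such that
\[
\sum_z\|\mu_z\|\le cF(\mu)\qquad\text{for all finite }\mu\ge0.
\]

Apply this to the counting measure $\xi$ of the patches on $Y$ in the extension. Put $K_z=\|\xi_z\|$ and $\Delta_z=\|\xi_z-K_zp\|$, and read $0/0$ as $0$. Since $c\Delta_z\le K_z/2+c^2\Delta_z^2/(2K_z)$, we obtain
\[
\sum_zK_z\le c^2\sum_z\Delta_z^2/K_z.
\]
Each $K_z$ has law $\kappa$, and given $K_z$ the vector $\xi_z$ is multinomial with probabilities $p$. If $H$ is the number of possible patches in $X$, the Cauchy--Schwarz inequality gives $\E(\Delta_z^2\mid K_z)\le HK_z$. Hence $0<\E(K)\le c^2H<\infty$.

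The measure $\E(\xi)/\E(K)$ is therefore finite and projects to $p$ in every window. This contradicts (\ref{eq:none}).
\end{proof}

\section*{Proof for Corollary~\ref{cor:free}}

\begin{proof}
If at most one class is not free, reorder the dimensions and combine Proposition~\ref{prop:bal}, Lemma~\ref{lem:free} and Theorem~\ref{thm:plaid}.

Suppose $\U_1$ and $\U_2$ are not free. Let $C_i$ be the cone of balanced measures on $\U_i$, and let $V_i$ be its span. A balanced measure supported on a simple cycle is a multiple of the cycle law. So the cycle laws span distinct extreme rays of $C_i$. They are linearly dependent, and hence $C_i$ has no linearly independent generating set.

Take $z$ from Theorem~\ref{thm:cones}. It is nonzero. It is nonnegative because coordinate functionals are nonnegative on $C_i$, and it is balanced because it lies in $V_1\otimes V_2$. It is not separable: the nonzero terms of a separable decomposition would be supported in $\U_1\times\U_2$, so their factors would lie in $C_1$ and $C_2$.

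Normalize $z$, and take its product with a cycle law from each remaining class. The result $p$ is balanced. It is not separable, since summing out the remaining factors preserves separability. So $\PL(X,\kappa,p)$ is locally consistent and not extendable.
\end{proof}

\section*{Proof for Theorem~\ref{thm:rate}}

\begin{proof}[Proof of (a)]
Let $P=\PL(Y,\kappa,p)$, so that $p$ is balanced. Decompose $\nu=\pi_{Y,X}p=\sigma+\zeta$ by the second part of Lemma~\ref{lem:erase}.

To sample $\pi_{Y,X}P$, draw $K\sim\kappa$ independent candidates. Each is a patch from the normalized $\sigma$ with probability $\|\sigma\|$, a patch from the normalized $\zeta$ with probability $\|\zeta\|$, and is otherwise empty. Let $Q$ be the law obtained by keeping only the patches from $\sigma$. It is either the empty law or a patching law with separable position law, so it is extendable by Theorem~\ref{thm:plaid}.

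The two samples differ only if some candidate comes from $\zeta$. This has probability at most $\E(K)\|\zeta\|$, with the convention $\infty\cdot0=0$. Since $\E(K_X)=\E(K)\|\nu\|$, the bound follows.
\end{proof}

\begin{proof}[Proof of (b)]
Projection preserves extendability and does not increase $\TV$. We may therefore take $D=2$ and $N_1=N_2=4$. For larger $D$, use all-ones vectors in the other dimensions and project to a two-dimensional slice.

[The law] For a \emph{type} $x\in\{0,1\}$ and a \emph{sign} $a\in\{+1,-1\}$, define a two-sided sequence $w_{x,a}$ and a word $v_{x,a}$ by
\[
\begin{array}{c|cccc}
(x,a) & (0,+1) & (0,-1) & (1,+1) & (1,-1)\\\hline
w_{x,a} & 0^\infty\,1^\infty & 0^\infty\,10\,1^\infty & 1^\infty\,0^\infty & 1^\infty\,01\,0^\infty\\
v_{x,a} & 0011 & 0010 & 1100 & 0100
\end{array}
\]
By inspection, $w_{x,a}$ contains $v_{x,a}$ exactly once and contains none of the other three words.

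Let $t^M_{x,a}$ count the nonconstant subwords of length $M$ in $w_{x,a}$. There are $M-a$ of them. They form a walk from $0^{M-1}$ to $1^{M-1}$ if $x=0$, and a walk from $1^{M-1}$ to $0^{M-1}$ if $x=1$. So $t^M_{0,a}+t^M_{1,a'}$ is balanced for all $a,a'$. Put
\[
\mu=\sum_{x,y\in\{0,1\}}\ \sum_{ab=(-1)^{xy}}t^{M_1}_{x,a}\otimes t^{M_2}_{y,b}.
\]
For fixed $(y,b)$, exactly one sign $a$ occurs with each type $x$. Hence $\partial_1\mu=0$, and likewise $\partial_2\mu=0$. Summing $(M_1-a)(M_2-b)$ over the eight terms gives $\|\mu\|=8M_1M_2+4$. Let $P$ be the law of a single patch drawn from $\mu/\|\mu\|$. It is locally consistent.

Write $P_0=\pi_{Y,X}P$. Call a configuration on $X$ \emph{good} if it has positive probability under $P_0$, and \emph{bad} otherwise. A good configuration has at most one patch. If that patch is $v_{x,a}\otimes v_{y,b}$, then
\begin{equation}\label{eq:parity}
ab=(-1)^{xy}.
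\end{equation}
Call a good configuration \emph{marked} if its patch has this form with $x=y=0$. Exactly two terms of $\mu$ contribute, each with mass one, so
\begin{equation}\label{eq:marked}
P_0(\text{marked})=\frac{1}{4M_1M_2+2}.
\end{equation}

[An inequality for extendable laws] We claim that every extendable $Q$ satisfies
\begin{equation}\label{eq:ineq}
Q(\text{marked})\le4\,Q(\text{bad}).
\end{equation}
Consider any configuration on an $(n+3)\times(n+3)$ array, and index its windows by positions in $\{1,\ldots,n\}^2$. A position is good, bad or marked according to the configuration in its window. Call a position \emph{stopped} if it is bad or has a coordinate equal to $n$.

For a vector $u\in\{0,1\}^{n+3}$, say that $i\le n$ \emph{opens} if $u_iu_{i+1}u_{i+2}=001$, and \emph{closes} if $u_{i+1}u_{i+2}u_{i+3}=100$. These mean that the subword $u[i]$ of length four is some $v_{0,a}$ and some $v_{1,a}$, respectively. If $i$ opens, let $i'$ be the first closing index after $i$, or $n$ if there is none.

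For $i<k\le i'$ we have $u_ku_{k+1}\ne00$. Otherwise take the least such $k$. Then $k\ge i+3$ and $u_{k-1}=1$, so $k-2$ closes and $i<k-2<i'$, which is impossible. It follows that $u[k]\ne0$ throughout $[i,i']$, and that no other index in $[i,i']$ opens. So the intervals belonging to different openings are disjoint.

For a patch $u^{(1)}\otimes u^{(2)}$, each pair of openings $(i,j)$ of its two vectors thus defines a rectangle $[i,i']\times[j,j']$ of positions. The rectangles of one patch are disjoint, and the patch meets the window at every position in them.

Each rectangle contains a stopped position. This is clear if $i'=n$ or $j'=n$. Otherwise, let $a_0,a_1$ be the signs of $u^{(1)}[i],u^{(1)}[i']$, and let $b_0,b_1$ be those of $u^{(2)}[j],u^{(2)}[j']$. If all four corners were good, Eq.~(\ref{eq:parity}) would give $a_xb_y=(-1)^{xy}$ for all $x,y$. The product of these four equations is $1=-1$.

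Now let $z$ be marked and not stopped. The unique patch meeting its window has a rectangle with initial corner $z$. Walk by unit steps inside this rectangle from $z$ to a stopped position. Let $f(z)$ be the position just before the first stopped one.

The position $f(z)$ is good, so only one patch meets its window. It therefore identifies the patch, then the rectangle, and then $z$. Thus $f$ is injective, and each of its values is adjacent to a stopped position. At most $2n$ positions have a coordinate equal to $n$, so
\[
\#\{\text{marked}\}\le2n+4\big(\#\{\text{bad}\}+2n\big).
\]
Take expectations under an extension of $Q$, divide by $n^2$, and let $n\to\infty$. This proves Eq.~(\ref{eq:ineq}).

[The distance] Put $\gamma=\TV(P_0,Q)$. Then $Q(\text{bad})\le\gamma$ and $Q(\text{marked})\ge P_0(\text{marked})-\gamma$. Since $M_1M_2\ge16$, Eqs.~(\ref{eq:marked}) and~(\ref{eq:ineq}) give
\[
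\gamma\ge\frac{1}{20M_1M_2+10}\ge\frac{1}{21M_1M_2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
On $\W_3$, put
\[
\alpha_0=\delta_{010},\qquad\alpha_1=\delta_{011}+\delta_{110},\qquad\beta_0=\delta_{100}+\delta_{001},\qquad\beta_1=\delta_{101}.
\]
Each $\alpha_i$ is a path from $01$ to $10$, and each $\beta_j$ is a path back. For $M\ge4$ and $u\in\W_M$, define
\[
\Theta\delta_u=\mathbf{1}[u_1u_2u_3=111]\,\delta_{111}+\mathbf{1}[u_2u_3=10]\,(\alpha_{u_1}+\beta_{u_4}),
\]
and extend linearly. Every $\Theta\delta_u$ is balanced. If $q$ is balanced on $\W_M$ and $\bar q$ is its projection to length three, then
\[
\Theta q=\bar q(111)\delta_{111}+\bar q(010)\alpha_0+\bar q(110)\alpha_1+\bar q(100)\beta_0+\bar q(101)\beta_1=\bar q.
\]
The last equality uses $\bar q(011)=\bar q(110)$ and $\bar q(001)=\bar q(100)$, which express conservation at the vertices $11$ and $00$. Composing $\Theta$ with a projection gives a map with the same two properties for length two.

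Let $P=\PL(Y,\kappa,p)$ be locally consistent, and assume $N_d\le3$ for $d\ge2$. Every slice of $p$ is balanced, and maps on different factors commute. So, in computing $\pi_{Y,X}p$, we may replace the projection in each dimension $d\ge2$ by the map $\Theta_d$ just constructed. With $\pi_1$ the projection in the first dimension,
\[
\pi_{Y,X}p=\sum_{u^{(2)},\ldots,u^{(D)}}\pi_1\big(p(\,\cdot\,,u^{(2)},\ldots,u^{(D)})\big)\otimes\Theta_2\delta_{u^{(2)}}\otimes\cdots\otimes\Theta_D\delta_{u^{(D)}}.
\]
This measure is separable. Eq.~(\ref{eq:thin}) and Theorem~\ref{thm:plaid} show that $\pi_{Y,X}P$ is extendable.
\end{proof}

\end{document}
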